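# Convex sets defined by cubic inequalities need not be semidefinite representable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the smallest degree in which a convex set defined by finitely many non-strict polynomial inequalities, with no concavity assumption, can fail to be semidefinite representable. In degree two, such a set always has a second-order cone representation. We construct an unbounded convex subset of $\mathbb R^{24}$, defined by one quadratic and two cubic inequalities, which is not the projection of any spectrahedron. It satisfies the Slater condition, and its active constraints have nonzero gradients and define locally convex sets. We also obtain a compact counterexample of degree three, for which the conditions on the active constraints are not asserted. In the opposite direction, we prove that the cone of positive semidefinite matrices of order $d+1$ is not an affine image of any convex set defined by inequalities of degree at most $d$.

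## 1 Introduction

A feasible set may be convex although the constraints describing it are not. Lasserre [12] showed that, for differentiable data, this does not affect the KKT characterization of the minimizers of a convex function, as long as the Slater condition holds and the active constraints have nonzero gradients. Nonsmooth versions were given in [6, 13]. Allevi, Martínez-Legaz and Riccardi [1] obtained a version for convex solid intersections of closed sets, each of which is locally convex at the feasible points of its boundary.

These results suggest asking whether such problems can be rewritten in one of the standard forms of convex optimization, possibly with additional variables. For polynomial data, the natural candidate is semidefinite programming. Helton and Nie [10] proved semidefinite representability under compactness and curvature assumptions, and conjectured in [9] that it holds for all convex semialgebraic sets. Scheiderer [18] disproved the conjecture. Later counterexamples include the cone of copositive matrices of order five [4], whose boundary lies in hypersurfaces of degree at most five, and hyperbolicity cones of high degree [14]. We know of no earlier counterexample of degree three or four.

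We study the problem

$$(\mathcal P)\qquad \begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & x\in C_i:=\{x\in\mathbb R^n: g_i(x)\ge 0\},\quad i\in I,\end{array}$$

where $I$ is finite, the $g_i$ are polynomials, and the feasible set $S:=\bigcap_{i\in I}C_i$ is convex. If all the $g_i$ have degree at most two, then $S$ is second-order cone representable (Proposition 5). This is elementary and close to the results of [19], and we claim no novelty for it.

Our main result, Theorem 12, shows that semidefinite representability already fails in degree three. It fails for a set obtained by adding one cubic inequality to a spectrahedron, and under all the regularity assumptions that [1] and [12] place on the constraints. That set is unbounded. Corollary 13 derives a compact example, without the regularity statement.

We also show that degree reduction by auxiliary variables cannot in general preserve convexity. By Theorem 11, the semidefinite cone of order $d+1$ is not an affine image of a convex set bounded by hypersurfaces of degree at most $d$. This was known for lifts by second-order cones when $d=2$ [7], by semidefinite blocks of order $d$ [2], and by hyperbolicity cones of degree at most $d$ [17]. In those results, every factor of the lift is a convex cone. We use the Ramsey argument of [2, 17], with orders of vanishing in place of ranks and faces.

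The cubic example starts from a spectrahedron that is invariant under a nilpotent group. An invariant cubic inequality removes a small cap around one orbit of its boundary. The curvature along that orbit is positive, so the resulting set is locally convex, and hence convex. On the other hand, a semidefinite representation would force the set to contain a point of the removed cap. For this last step we adapt Scheiderer's sum-of-squares obstruction [18] to the group, working at infinity.

We use the terminology of [16] for convex sets and that of [3] for semialgebraic sets. The interior, boundary and affine hull of $C$ are denoted by $\operatorname{int}C$, $\operatorname{bd}C$ and $\operatorname{aff}C$, and $C$ is *solid* if $\operatorname{int}C\ne\emptyset$. Euclidean inner products and norms are written $\langle\cdot,\cdot\rangle$ and $|\cdot|$.

## 2 Preliminaries

In this section we fix the notions of representability and prove two standard auxiliary facts in the form we need.

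**Definition 1** *A spectrahedron is a set $\{z:\Lambda(z)\succeq0\}$, where $\Lambda$ is an affine map with values in the real symmetric matrices of some order. An affine image of a spectrahedron is called semidefinite representable. An affine image of a finite intersection of sets $\{z:|b(z)|\le a(z)\}$, with $a$ and $b$ affine, is called second-order cone representable.*

Second-order cone representable sets are semidefinite representable, by a Schur complement.

**Definition 2** *(see [1, Definition 9]). A closed set $C$ is locally convex at $x\in\operatorname{bd}C$ if its intersection with some closed ball of positive radius centered at $x$ is convex.*

The first lemma is a form of the factorization results in [8] and [18, Section 3].

**Lemma 3** *Let $K\subseteq\mathbb R^n$ be semidefinite representable and $\varphi:\mathbb R^k\to K$ be semialgebraic. There are semialgebraic functions $a_1,\dots,a_N$ on $\mathbb R^k$ such that, for every affine function $\ell$ nonnegative on $K$, the function $\ell\circ\varphi$ is a sum of squares of linear combinations of the $a_j$.*

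**Proof.** Write $K=\pi(\{z:\Lambda(z)\succeq0\})$. Restrict $z$ to the affine hull of the spectrahedron, compress $\Lambda$ to its range at a relative interior point, and append a constant diagonal entry $1$. We may then assume that $\Lambda$ is positive definite somewhere. By semidefinite duality, $\ell\circ\pi=\operatorname{tr}(U\Lambda(\cdot))$ for some $U\succeq0$.

Choose a semialgebraic map $z(\cdot)$ with $\Lambda(z(\gamma))\succeq0$ and $\pi(z(\gamma))=\varphi(\gamma)$, and let the $a_j(\gamma)$ be the entries of $Y(\gamma):=\Lambda(z(\gamma))^{1/2}$. Then $\ell(\varphi(\gamma))$ is the sum of the squares of the entries of $U^{1/2}Y(\gamma)$. ∎

The second lemma is the Puiseux theorem with parameters (see [15]).

**Lemma 4** *Let $a_1,\dots,a_N$ be semialgebraic functions on $\mathbb R^k\times(0,\infty)$. There are $\gamma_0\in\mathbb R^k$ and integers $e\ge0$, $p\ge1$ such that, for $\gamma$ near $\gamma_0$ and small $\lambda>0$, each $\lambda^e a_j(\gamma,\lambda^p)$ coincides with a function analytic near $(\gamma_0,0)$.*

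**Proof.** The graphs of the $a_j$ lie in the zero set of a nonzero square-free polynomial $P(\gamma,\lambda,T)$, of some degree $d\ge1$ in $T$. Let $D(\gamma,\lambda)$ be the product of its leading coefficient, its discriminant, and a nonzero polynomial outside whose zero set all the $a_j$ are continuous. Write $D=\lambda^\kappa D_1$ with $D_1(\cdot,0)\not\equiv0$. Choose a real $\gamma_0$ and a complex polydisc $\Gamma\times\{|\lambda|<c\}$, centered at $(\gamma_0,0)$, on which $D_1$ does not vanish.

Over $\Gamma\times\{0<|\lambda|<c\}$, whose fundamental group is $\mathbb Z$, the roots of $P$ form a covering of degree $d$. After replacing $\lambda$ by $\lambda^p$, with $p:=d!$, they become single-valued holomorphic functions. They are locally $O(|\lambda|^{-p\kappa})$, so their products with $\lambda^{p\kappa}$ extend holomorphically across $\lambda=0$. On the connected set where $\gamma$ is real and $\lambda>0$, the continuous function $a_j(\gamma,\lambda^p)$ coincides with one of these roots. ∎

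## 3 Quadratic constraints

**Proposition 5** *If the feasible set $S$ of $(\mathcal P)$ is convex and all the $g_i$ have degree at most two, then $S$ is second-order cone representable.*

**Proof.** We may assume that $S\neq\emptyset$ and, working in $\operatorname{aff}S$, that $S$ is solid. Discard the $g_i$ that are nonnegative everywhere. A local minimum of a quadratic polynomial is global, so each remaining $g_i$ is positive on every open set on which it is nonnegative.

Let $G_i$ be the quadratic form with $G_i(1,x)=g_i(x)$, and let $J$ be the set of indices for which $G_i$ has exactly one positive eigenvalue. For $i\in J$, write $g_i=a_i^2-|b_i|^2$ with $a_i,b_i$ affine. Since $a_i$ does not vanish on $\operatorname{int}S$, we may take it positive there. Thus
$$S\subseteq D:=\bigcap_{i\in J}\{x:|b_i(x)|\le a_i(x)\}.$$

Suppose that $S\ne D$. Then $\operatorname{int}D$ meets $\operatorname{bd}S$. Since $\operatorname{bd}S$ is covered by the finitely many closed sets $\{g_i=0\}$, one of them contains a nonempty relatively open subset $O$ of $\operatorname{bd}S\cap\operatorname{int}D$. Its index $i$ is not in $J$, because the constraints indexed by $J$ are positive on $\operatorname{int}D$.

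The set $\{g_i=0,\ \nabla g_i=0\}$ is empty or an affine subspace of codimension at least two. Indeed, otherwise $g_i$ would be a multiple of the square of an affine function, and would not change sign. This set cannot contain $O$, since the rays from an interior point of $S$ through $O$ fill a solid set. Hence $\nabla g_i(x)\ne0$ for some $x\in O$.

For a suitable small neighborhood $V$ of $x$, the set $V\cap\{g_i>0\}$ is connected, misses $\operatorname{bd}S$ and meets $\operatorname{int}S$. It is therefore contained in $\operatorname{int}S$. If $\langle\nabla g_i(x),v\rangle=0$ and $G_i(0,v)>0$, then $x\pm\lambda v\in\operatorname{int}S$ for small $\lambda>0$, which contradicts $x\in\operatorname{bd}S$. It follows that $G_i$ is nonpositive on the hyperplane spanned by $(1,x)$ and the vectors $(0,v)$ with $v\perp\nabla g_i(x)$. As $G_i$ takes a positive value, we get $i\in J$, a contradiction. ∎

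## 4 A group of affine transformations

We identify $\mathbb R^3$, with basis $e_1,e_2,e_3$, with the imaginary part of the quaternion algebra $\mathbb H$. A bar denotes conjugation, and quaternions act on $\mathbb H^4$ componentwise from the left. We will use the identities
$$u\bar u=|u|^2,\qquad |ua|=|u||a|,\qquad \langle a,\bar ub\rangle=\langle ua,b\rangle .$$

Define $q:\mathbb R^3\to\mathbb R^4\subseteq\mathbb H^4$ and $B:\mathbb R^3\to\mathbb H^4$ by
$$q(u):=\left(\tfrac12u_1^2,\ u_2u_3-u_1,\ u_2,\ u_3\right),\qquad Bh:=(h_1e_1,\ h_3e_2+h_2e_3,\ 0,\ 0).$$
Then $|Bh|=|h|$ and $q(u+h)=q(u)+q(h)+\operatorname{Re}(\bar uBh)$.

Let $W:=\operatorname{Im}\mathbb H\times\operatorname{Im}\mathbb H\times\{0\}\times\{0\}$. The set $G:=\mathbb R^3\times W$ is a group under the product
$$(h,\eta)(u,\omega):=\big(h+u,\ \eta+\omega+\operatorname{Im}(\bar uBh)\big),$$
since the last term is bilinear. The dilations $\delta_\lambda(u,\omega):=(\lambda u,\lambda^2\omega)$, $\lambda>0$, are automorphisms of $G$.

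Consider the function $Q(u,\omega):=q(u)+\omega$. Left multiplication by $\gamma=(h,\eta)$ transforms $u$ and $Q$ into
$$u':=u+h,\qquad Q':=Q+\bar uBh+c,\qquad\text{where } c:=q(h)+\eta. \tag{1}$$
We map $G$ into a space of dimension $3+6+6+4+4+1=24$ by
$$v(u,\omega):=\big(u,\ uu^T,\ \omega,\ uQ_1,\ uQ_2,\ |Q|^2\big),$$
where $uu^T$ is a real symmetric matrix of order three. The points of this space will be written
$$x=(w,t),\qquad w=(\mu,M,\theta,s_1,s_2)\in\mathbb R^{23}.$$

**Lemma 6** *The set $v(G)$ affinely spans $\mathbb R^{24}$. There is an affine action $\gamma\mapsto A_\gamma$ of $G$ on $\mathbb R^{24}$, polynomial in $\gamma$, such that $A_\gamma v(a)=v(\gamma a)$ for all $a\in G$. It has the form*
$$A_\gamma(w,t)=\big(A'_\gamma w,\ t+\beta_\gamma(w)\big), \tag{2}$$
*with $A'_\gamma$ affine and invertible and $\beta_\gamma$ affine.*

**Proof.** The constant $1$ and the components of $v$ are linearly independent. To see this, consider in turn the terms quadratic in $\omega$, the terms bilinear in $(u,\omega)$, and the remaining terms.

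Their span $\mathcal F$ contains all the components of $Q$ and of $uQ$. By (1),
$$u'Q'=uQ+|u|^2Bh+uc+hQ',$$
$$|Q'|^2=|Q|^2+|u|^2|h|^2+|c|^2+2\langle uQ,Bh\rangle+2\langle Q+\bar uBh,c\rangle .$$
Together with the group law, these formulas express $v(\gamma a)$ as an affine function of $v(a)$, of the form (2) and polynomial in $\gamma$. Since $v(G)$ affinely spans the space, this function is unique, and so $A_\gamma A_{\gamma'}=A_{\gamma\gamma'}$. ∎

Every $x\in\mathbb R^{24}$ can therefore be written as $\mathsf Ev$, where $\mathsf E$ is a finite linear combination of point evaluations on $G$ with $\mathsf E1=1$. The coefficients may be negative. The restriction of $\mathsf E$ to $\mathcal F$ depends only on $x$. In particular, the following are linear functions of $w$:
$$m:=\mathsf E|u|^2=\operatorname{tr}M,\qquad s:=\mathsf E(uQ)=(s_1,s_2,Me_2,Me_3),$$
$$y:=\mathsf EQ=\left(\tfrac12M_{11},\ M_{23}-\mu_1,\ \mu_2,\ \mu_3\right)+\theta .$$
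We set
$$\sigma:=m-|\mu|^2,\qquad k:=s-\mu y,$$
$$Z:=k-\sigma B\mu,\qquad \tau:=t-|y|^2-2\langle k,B\mu\rangle+\sigma|\mu|^2 .$$

For positive parameters $r,\varepsilon,\rho$, our constraints will be
$$\begin{aligned}g_1&:=\sigma-r^2,\\ g_2&:=\sigma\tau-|Z|^2,\\ g_3&:=g_2+\varepsilon\big(\tau+(\sigma-1)^2-\rho\big).\end{aligned} \tag{3}$$

**Lemma 7** *The functions $\sigma$, $Z$ and $\tau$ are invariant under $G$. The polynomial $g_1$ is a concave quadratic, and $g_2$ and $g_3$ are cubic.*

**Proof.** With $P:=Q-\bar uB\mu$, expansion gives
$$\sigma=\mathsf E|u-\mu|^2,\qquad Z=\mathsf E\big((u-\mu)P\big),\qquad \tau=\mathsf E|P-\mathsf EP|^2 .$$
Under (1), $\mu$ becomes $\mu+h$. Thus $u-\mu$ is unchanged, and $P$ changes by the constant $c-\bar hB(\mu+h)$. This proves the invariance.

The assertion on $g_1$ is clear. For the others, the terms of degree higher than three cancel:
$$g_2=\sigma(t-|y|^2)-|k|^2=\sigma t-m|y|^2-|s|^2+2\langle s,\mu y\rangle ,$$
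$$\tau+\sigma^2=t-|y|^2-2\langle s-\mu y,B\mu\rangle+\sigma m .$$
Both $g_2$ and $g_3$ contain the cubic term $-|\mu|^2t$. ∎

## 5 Local convexity

On the open convex set $\Omega:=\{w:\sigma>0\}$ we can solve the cubic constraints for $t$:
$$g_2=\sigma\,(t-\Psi_0(w)),\qquad g_3=(\sigma+\varepsilon)\,(t-\Psi_\varepsilon(w)),$$
where
$$\Psi_\varepsilon:=|y|^2+2\langle k,B\mu\rangle-\sigma|\mu|^2+\frac{|Z|^2+\varepsilon\big(\rho-(\sigma-1)^2\big)}{\sigma+\varepsilon},\qquad \Psi_0=|y|^2+\frac{|k|^2}{\sigma}.$$

For $\xi,\zeta\in\mathbb H^4$ we have
$$\begin{aligned}\mathsf E|Q-\bar u\xi-\zeta|^2&=t-2\langle s,\xi\rangle-2\langle y,\zeta\rangle+m|\xi|^2+2\langle\bar\mu\xi,\zeta\rangle+|\zeta|^2\\&=t-|y|^2-2\langle k,\xi\rangle+\sigma|\xi|^2+|y-\bar\mu\xi-\zeta|^2 .\end{aligned}\tag{4}$$
The first expression is affine in $x$. The second shows that, on $\Omega$, the minimum over $(\xi,\zeta)$ is $t-\Psi_0(w)$. Hence $\Psi_0$ is a supremum of affine functions, and is convex on $\Omega$.

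Let $x_*:=(w_*,\frac14)$, where $w_*$ is given by
$$\mu=0,\qquad M=e_1e_1^T,\qquad \theta=0,\qquad s_1=s_2=0 .$$
At this point $y=(\frac12,0,0,0)$, $s=k=Z=0$, $\sigma=1$ and $\tau=0$. Therefore
$$g_2(x_*)=0,\qquad g_3(x_*)=-\varepsilon\rho<0. \tag{5}$$

The next lemma says that the third constraint can only matter where it is locally convex.

**Lemma 8** *There are rational numbers $\varepsilon>0$ and $\rho\in(0,\frac14]$ such that $\nabla^2\Psi_\varepsilon(w)$ is positive definite at every $w\in\Omega$ with $\Psi_\varepsilon(w)\ge\Psi_0(w)$.*

**Proof.** We first show that $\nabla^2\Psi_0(w_*)$ is positive definite. Since $k=0$ and $\sigma=1$ at $w_*$, the second-order term of $\Psi_0$ in a direction $\dot w$ is
$$|\dot y|^2+\left|\dot s-\dot\mu\,(\tfrac12,0,0,0)\right|^2 .$$
Suppose that it vanishes. The last two components of the two vectors give $\dot\mu_2=\dot\mu_3=0$ and $\dot Me_2=\dot Me_3=0$. From $\dot y_1=\dot y_2=0$ we obtain $\dot M_{11}=0$, $\dot\theta=0$ and $\dot\mu_1=\dot M_{23}=0$. Finally $\dot s_1=\dot s_2=0$. Thus $\dot w=0$.

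By continuity, there are an open neighborhood $U\subseteq\Omega$ of $w_*$ and a rational $\varepsilon>0$ such that $\nabla^2\Psi_\varepsilon$ is positive definite on $U$ for every $\rho\in[0,\frac14]$. Now choose a rational $\rho\in(0,\frac14]$ so small that
$$\mu=0,\quad \theta=0,\quad (\sigma-1)^2\le\rho,\quad |s|^2\le2\rho\quad\Longrightarrow\quad w\in U. \tag{6}$$
This is possible because $s$ controls $s_1,s_2,Me_2$ and $Me_3$, while $\sigma=\operatorname{tr}M$ when $\mu=0$.

Let $w\in\Omega$ satisfy $\Psi_\varepsilon(w)\ge\Psi_0(w)$. At $x:=(w,\Psi_0(w))$ we have $g_2=0$ and $g_3\le0$, that is,
$$\tau=|Z|^2/\sigma,\qquad \tau+(\sigma-1)^2\le\rho .$$
Hence $(\sigma-1)^2\le\rho$ and $|Z|^2\le2\rho$. Applying $A_{(-\mu,0)}$ and then a suitable $A_{(0,\eta)}$, we move $x$ to a point $A_\gamma x$ with $\mu=0$ and $\theta=0$. There $s=Z$, so Lemma 7 and (6) give $A'_\gamma w\in U$.

The function $t-\Psi_\varepsilon(w)=g_3/(\sigma+\varepsilon)$ is invariant. By (2), this means that $\Psi_\varepsilon\circ A'_\gamma=\Psi_\varepsilon+\beta_\gamma$. The Hessians of $\Psi_\varepsilon$ at $w$ and at $A'_\gamma w$ are therefore congruent, and the conclusion follows. ∎

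From now on, $\varepsilon$ and $\rho$ are as in Lemma 8.

**Proposition 9** *Let $r>0$, $C_i:=\{g_i\ge0\}$ and $S:=C_1\cap C_2\cap C_3$. Then:*

*i) $S$ is closed, convex and invariant under $G$, and the Slater condition holds;*

*ii) if $x\in S$ and $g_i(x)=0$, then $\nabla g_i(x)\ne0$ and $C_i$ is locally convex at $x$;*

*iii) $C_1\cap C_2$ is a spectrahedron.*

**Proof.** Put $\Phi:=\max\{\Psi_0,\Psi_\varepsilon\}$ on $\Omega$. Near a point where $\Psi_\varepsilon<\Psi_0$, the function $\Phi$ equals the convex function $\Psi_0$. Near any other point it is the maximum of two convex functions, by Lemma 8. Being locally convex on the convex set $\Omega$, it is convex. Hence
$$S=\{(w,t):\sigma\ge r^2,\ t\ge\Phi(w)\}$$
is convex. It is closed by definition and invariant by Lemma 7. All the constraints are strict when $\sigma>r^2$ and $t$ is large. This proves i).

On $S$ we have
$$\partial g_1/\partial M_{11}=1,\qquad \partial g_2/\partial t=\sigma>0,\qquad \partial g_3/\partial t=\sigma+\varepsilon>0 .$$
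The set $C_1$ is convex. Near a point of $S$, the sets $C_2$ and $C_3$ are the epigraphs of $\Psi_0$ and $\Psi_\varepsilon$. If $g_3$ vanishes at that point, then $\Psi_\varepsilon(w)=t\ge\Psi_0(w)$, and Lemma 8 applies. This proves ii).

The convex quadratic constraint defining $C_1$ is a linear matrix inequality. On $C_1$, the condition $g_2\ge0$ says that the quadratic polynomial (4) in $(\xi,\zeta)$ is nonnegative. Equivalently, the matrix of its homogenization, which is affine in $x$, is positive semidefinite. This proves iii). ∎

## 6 Sums of squares at infinity

Lemma 3 produces squares of semialgebraic functions. For invariant sets, we can replace them by squares of polynomials.

**Proposition 10** *Let $K\subseteq\mathbb R^{24}$ be semidefinite representable and invariant under $G$. If $z\in K$ and $\ell$ is an affine function nonnegative on $K$, then*
$$F(u):=\ell\big(A_{(u,0)}z\big)\qquad(u\in\mathbb R^3)$$
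*is a sum of squares of polynomials.*

**Proof.** Apply Lemma 3 to the map $\gamma\mapsto A_\gamma z$, obtaining functions $a_j$ on $G=\mathbb R^9$. For every $\gamma\in G$, the function $\ell\circ A_\gamma^{-1}$ is nonnegative on $K$, and its value at $A_{\gamma(u,0)}z$ is $F(u)$. Thus, for every $\gamma$,
$$F\text{ is a sum of squares of linear combinations of the functions }u\mapsto a_j(\gamma(u,0)). \tag{7}$$

Next apply Lemma 4 to the functions $(\gamma,\lambda)\mapsto a_j(\delta_{1/\lambda}\gamma)$. We obtain $\gamma_0,e,p$ and functions $\alpha_j$, analytic near $(\gamma_0,0)$, such that
$$\alpha_j(\gamma,\lambda)=\lambda^ea_j(\delta_{\lambda^{-p}}\gamma)$$
for $\gamma$ near $\gamma_0$ and small $\lambda>0$. Put $\gamma_\lambda:=\delta_{\lambda^{-p}}\gamma_0$. Let $\mathbb B$ be the unit ball of $\mathbb R^3$, and define
$$b_j(\lambda)(u):=\alpha_j\big(\gamma_0(\lambda^pu,0),\lambda\big)\qquad(u\in\mathbb B).$$
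Since dilations are automorphisms, $b_j(\lambda)(u)=\lambda^ea_j(\gamma_\lambda(u,0))$ for small $\lambda>0$. By (7), the restriction of $F$ to $\mathbb B$ is then a sum of squares of elements of
$$V_\lambda:=\operatorname{span}\{b_1(\lambda),\dots,b_N(\lambda)\}.$$

The point $\gamma_0(\lambda^pu,0)$ differs from $\gamma_0$ by $\lambda^p$ times a linear function of $u$. Hence each $b_j$ is a power series in $\lambda$, uniformly convergent on $\mathbb B$ for small $|\lambda|$, whose coefficients are polynomials in $u$.

We may assume that $F\ne0$. Keep a maximal subfamily of the $b_j$ whose Gram determinant $\Delta(\lambda)$ in $L^2(\mathbb B)$ is not identically zero. It is a basis of $V_\lambda$ for all small $\lambda>0$. If $\Delta(0)=0$, there is a real relation $\sum_jc_jb_j(0)=0$ with, say, $c_1=1$. Replace $b_1$ by $\lambda^{-1}\sum_jc_jb_j$. This preserves $V_\lambda$ and the polynomial form of the coefficients, and divides $\Delta$ by $\lambda^2$. After finitely many such steps, $\Delta(0)\ne0$.

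Let $b(\lambda)$ be the column formed by the resulting basis, and $H(\lambda)$ its Gram matrix. For small $\lambda>0$ there is $U_\lambda\succeq0$ with $F=b(\lambda)^TU_\lambda b(\lambda)$ on $\mathbb B$. Integration gives
$$\operatorname{tr}(U_\lambda H(\lambda))=\int_{\mathbb B}F .$$
Since $H(0)$ is positive definite, $U_\lambda$ remains bounded as $\lambda\to0$. A cluster point $U_0\succeq0$ satisfies $F=b(0)^TU_0\,b(0)$ on $\mathbb B$. The entries of $b(0)$ are polynomials, so this identity holds everywhere. ∎

## 7 The semidefinite cone

We now turn to the opposite question, whether semidefinite constraints can be expressed through convex sets of bounded degree. This section is independent of the previous ones.

**Theorem 11** *Let $d\ge1$, and let $S$ be a convex set whose relative boundary is contained in the union of the zero sets of finitely many nonzero polynomials $p_i$ on $\operatorname{aff}S$, each of degree at most $d$. Then no affine image of $S$ equals the cone of positive semidefinite matrices of order $d+1$.*

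**Proof.** We may assume that $S$ is solid. Suppose that an affine map $\pi$ sends $S$ onto that cone. For $j\in\mathbb N$, put $v_j:=(1,j,\dots,j^d)^T$ and choose $b_j\in S$ with $\pi(b_j)=v_jv_j^T$. For a set $T\subseteq\mathbb N$ with $d$ elements, let $c_T$ be the coefficient vector of $\prod_{j\in T}(X-j)$. The affine function $\ell_T:=c_T^T\pi(\cdot)c_T$ is nonnegative on $S$, and vanishes at $b_j$ exactly when $j\in T$.

Let $\nu_i(T)\in\{0,\dots,d\}$ be the least order of vanishing of $p_i$ at a point of $\operatorname{aff}\{b_j:j\in T\}$. By Ramsey's theorem, there is an infinite set $J\subseteq\mathbb N$ such that $\nu_i(T)=\nu_i$ is independent of $T\subseteq J$, for every $i$.

We claim that $p_i$ vanishes to order at least $\nu_i$ on all of $\operatorname{aff}\{b_j:j\in J\}$. Let $P$ be a partial derivative of $p_i$ of order less than $\nu_i$. For any finite set of indices in $J$, the function $P(\sum_j\lambda_jb_j)$ on the hyperplane $\sum_j\lambda_j=1$ is the restriction of a form of degree $d$ in $\lambda$. This form vanishes whenever at most $d$ variables are nonzero. As each of its monomials involves at most $d$ variables, it is zero. This proves the claim.

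Fix $T\subseteq J$ and $j_0\in J\setminus T$. At a generic point $z$ of the convex hull of $\{b_j:j\in T\}$, each $p_i$ vanishes to order exactly $\nu_i$. Let $h_i$ be the homogeneous part of degree $\nu_i$ of $p_i(z+\cdot)$, and put $e:=b_{j_0}-z$. If $\nu_i\ge1$, the derivatives of $p_i$ of order $\nu_i-1$ vanish on the line $z+\mathbb Re$. Differentiating along this line gives $\partial_eh_i=0$, which also holds when $\nu_i=0$. Thus the nonzero polynomial $h:=\prod_ih_i$ is constant along every line parallel to $e$.

Consider the open convex cone
$$C:=\bigcup_{\lambda>0}\lambda(\operatorname{int}S-z),$$
where the union is increasing in $\lambda$. We show that $h$ vanishes on $\operatorname{bd}C$. Otherwise, take a closed ball $V$, centered at a point of $\operatorname{bd}C$, on which $h\ne0$. As $\lambda\to\infty$, we have $\lambda^{\nu_i}p_i(z+\cdot/\lambda)\to h_i$ uniformly on $V$. For large $\lambda$, the ball therefore misses the boundary of $\lambda(\operatorname{int}S-z)$ and meets this set. Hence $V\subseteq C$, which is impossible.

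Choose $a\in C$ with $h(a)\ne0$. The line $a+\mathbb Re$ misses $\operatorname{bd}C$, so it lies in $C$. Since $\ell_T(z)=0$, the linear part of $\ell_T$ is nonnegative on $C$, and must therefore vanish at $e$. But its value at $e$ is $\ell_T(b_{j_0})>0$. ∎

## 8 Main result

We can now combine the convexity statement of Section 5 with the obstruction of Section 6.

**Theorem 12** *There are polynomials $g_1,g_2,g_3$ on $\mathbb R^{24}$ with rational coefficients, $g_1$ being a concave quadratic and $g_2,g_3$ being cubic, such that the sets $C_i:=\{g_i\ge0\}$ and $S:=C_1\cap C_2\cap C_3$ have the following properties:*

*i) $S$ is convex and the Slater condition holds;*

*ii) if $x\in S$ and $g_i(x)=0$, then $\nabla g_i(x)\ne0$ and $C_i$ is locally convex at $x$;*

*iii) $C_1\cap C_2$ is a spectrahedron;*

*iv) $S$ is not semidefinite representable.*

*No convex set defined by finitely many non-strict inequalities of degree at most two satisfies iv).*

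**Proof.** The last assertion is Proposition 5. Take the polynomials (3), with $\varepsilon,\rho$ as in Lemma 8 and a rational $r\in(0,\frac12]$ to be chosen below. Properties i)–iii) follow from Proposition 9.

The point
$$z_r:=\tfrac12v(re_1,0)+\tfrac12v(-re_1,0)$$
belongs to $S$. Indeed, it has $\sigma=r^2$. It is represented by a probability measure, so (4) gives $g_2\ge0$, and hence $\tau\ge0$. Finally $(\sigma-1)^2\ge\frac9{16}>\rho$, so that $g_3>0$.

Consider the polynomial map
$$\varphi_r(u):=A_{(u,0)}z_r=\tfrac12\sum_{\pm}v\big(u\pm re_1,\ \mp r\operatorname{Im}(e_1Bu)\big).$$
Its last component has degree four, with leading form $\frac14u_1^4+u_2^2u_3^2$. All its other components have degree at most three.

Let $L$ be the linear functional on $\mathbb R[u_1,u_2,u_3]$ that takes the value $1$ on the monomials
$$1,\qquad u_1^2,\qquad u_1^4,\qquad u_1u_2u_3,\qquad u_2^2u_3^2$$
and the value $0$ on all other monomials. For
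$$p=a_0+a_1u_1+a_2u_2+a_3u_3+a_4u_1^2+a_5u_2u_3 \tag{8}$$
we have
$$L(p^2)=(a_0+a_4)^2+(a_1+a_5)^2\ge0. \tag{9}$$

Applying $L$ componentwise, define $x_r:=L\varphi_r$. This point depends polynomially on $r$. For $r=0$ we have $\varphi_0(u)=v(u,0)$, and the coordinates of $x_0$ are
$$\mu=0,\qquad M=e_1e_1^T,\qquad \theta=0,\qquad s_1=L\left(\tfrac12u_1^2\,u\right)=0,$$
$$s_2=L\big((u_2u_3-u_1)\,u\big)=(1-1)e_1=0,$$
$$t=L\left(\tfrac14u_1^4+(u_2u_3-u_1)^2+u_2^2+u_3^2\right)=\tfrac14+(1-2+1)=\tfrac14 .$$
Thus $x_0=x_*$. Since $g_3$ does not depend on $r$, by (5) we can fix $r$ so small that $g_3(x_r)<0$. Then $x_r\notin S$. As $S$ is closed and convex, there is an affine function $\ell$, nonnegative on $S$, with $\ell(x_r)<0$.

Suppose that $S$ is semidefinite representable. By Proposition 10, $\ell\circ\varphi_r=\sum_jp_j^2$ for some polynomials $p_j$, necessarily of degree at most two. The quartic part of the left-hand side is a multiple of $\frac14u_1^4+u_2^2u_3^2$. Comparing the coefficients of $u_2^4$ and $u_3^4$, we see that no $p_j$ contains $u_2^2$ or $u_3^2$. Comparing next those of $u_1^2u_2^2$ and $u_1^2u_3^2$, we see that no $p_j$ contains $u_1u_2$ or $u_1u_3$. Every $p_j$ is therefore of the form (8). Using $L(1)=1$ and (9), we obtain
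$$\ell(x_r)=L(\ell\circ\varphi_r)=\sum_jL(p_j^2)\ge0,$$
a contradiction. ∎

A projective change of coordinates gives a compact example of the same degree.

**Corollary 13** *There is a compact convex subset of $\mathbb R^{24}$, defined by eight non-strict inequalities of degree at most three, which is not semidefinite representable.*

**Proof.** Let $S$ be the set constructed above, and let $G_i(\lambda,x)$ be the homogenization of $g_i$. Define a closed cone $\mathcal K\subseteq\mathbb R\times\mathbb R^{24}$ by
$$\lambda\ge0,\quad m\ge0,\quad t\ge0,\quad \lambda t\ge|y|^2,\quad mt\ge|s|^2,\quad G_1\ge0,\quad G_2\ge0,\quad G_3\ge0 .$$
On $S$ we have $m\ge\sigma>0$ and $t\ge\Psi_0\ge|y|^2$. Taking $\zeta=0$ and $\xi=s/m$ in (4) also gives $mt\ge|s|^2$. Hence the section $\lambda=1$ of $\mathcal K$ is $S$.

Let $(0,a)\in\mathcal K$. At $a$ we have $\mu=0$ and $y=0$, and $t-2\langle s,\xi\rangle+m|\xi|^2\ge0$ for all $\xi$. Take $x\in S$ with $\sigma\ge2$. Along the ray $x+\mathbb R_+a$, neither $\sigma$ nor the expression (4) decreases. Thus $g_1,g_2,\tau\ge0$ on this ray, and then $g_3\ge0$ as well. The ray lies in $S$, so $(0,a)$ is a limit of points of the cone generated by $\{1\}\times S$. Consequently, $\mathcal K$ is the closure of that cone and is convex.

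If $\lambda+m+t=0$ at a point of $\mathcal K$, then $\mu,y,s$ and $\operatorname{tr}M$ vanish there, so the point is the origin. Hence
$$K:=\mathcal K\cap\{\lambda+m+t=1\}$$
is a compact convex subset of a hyperplane. Moreover,
$$S=\{x:\ m+t\ge0,\ (1+m+t)^{-1}(1,x)\in K\}.$$
Multiplying a semidefinite representation of $K$ by $1+m+t$, and rescaling its auxiliary variables, would give one of $S$. ∎

Let $\mathcal C_d$ denote the class of affine images of convex sets defined by finitely many non-strict polynomial inequalities of degree at most $d$.

**Corollary 14** *The inclusions $\mathcal C_1\subset\mathcal C_2\subset\mathcal C_3\subset\cdots$ are all strict. The class $\mathcal C_2$ consists of the second-order cone representable sets. For every $d\ge3$, neither $\mathcal C_d$ nor the class of semidefinite representable sets contains the other.*

**Proof.** The semidefinite cone of order $d+1$ is defined by its principal minors, so it belongs to $\mathcal C_{d+1}$. It does not belong to $\mathcal C_d$: Theorem 11 applies, with the $p_i$ being those defining polynomials that do not vanish identically on the affine hull. The description of $\mathcal C_2$ follows from Proposition 5, since $|b|\le a$ is equivalent to $a\ge0$ and $a^2\ge|b|^2$. Theorem 12 gives the remaining assertion. ∎

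**Remark 15** *For the set of Corollary 13, no fixed order of the moment hierarchy [11] is exact for all linear objectives, whatever polynomial description is used. Indeed, the projection of such a relaxation would be a semidefinite representation of the set. This may be compared with the finite convergence results of [5], which assume SOS-concave constraints.*

**Remark 16** *The parameters $\varepsilon,\rho,r$ are obtained by continuity, and the dimension $24$ is not claimed to be minimal. Property ii) of Theorem 12 is proved only for the unbounded set $S$. Proposition 5 concerns intersections of quadratic constraints, and does not cover other Boolean combinations of them.*

## References

[1] Allevi, E., Martínez-Legaz, J.E., Riccardi, R.: Optimality conditions for convex problems on intersections of non necessarily convex sets. J. Global Optim. 77, 143–155 (2020).

[2] Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. 3, 128–151 (2019).

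[3] Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998).

[4] Bodirsky, M., Kummer, M., Thom, A.: Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312 (2022).

[5] Đurašinović, S., Lasserre, J.B.: Finite convergence of the Moment-SOS hierarchy under hidden convexity. arXiv:2603.00284 (2026).

[6] Dutta, J., Lalitha, C.S.: Optimality conditions in convex optimization revisited. Optim. Lett. 7, 221–229 (2013).

[7] Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. 175, 109–118 (2019).

[8] Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. 38, 248–264 (2013).

[9] Helton, J.W., Nie, J.: Sufficient and necessary conditions for semidefinite representability of convex hulls and sets. SIAM J. Optim. 20, 759–791 (2009).

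[10] Helton, J.W., Nie, J.: Semidefinite representation of convex sets. Math. Program. 122, 21–64 (2010).

[11] Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. 11, 796–817 (2001).

[12] Lasserre, J.B.: On representations of the feasible set in convex optimization. Optim. Lett. 4, 1–5 (2010).

[13] Martínez-Legaz, J.E.: Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints. Optim. Lett. 9, 1017–1023 (2015).

[14] OpenAI: Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math (2026).

[15] Pawłucki, W.: Le théorème de Puiseux pour une application sous-analytique. Bull. Polish Acad. Sci. Math. 32, 555–560 (1984).

[16] Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970).

[17] Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. 30, 1033–1047 (2020).

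[18] Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. 2, 26–44 (2018).

[19] Yıldıran, U., Köse, I.E.: LMI representations of the convex hulls of quadratic basic semialgebraic sets. J. Convex Anal. 17, 535–551 (2010).
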